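# The Tradeoff between Queues, Headers and Capacity for Back-Pressure Control in Bidirectional Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shroff gave two joint rate control and scheduling algorithms for an $N$-node wireless network. One keeps a queue for every destination at every node, and the other needs complete routes. We show that giving up any fixed fraction $\epsilon$ of the capacity removes both requirements. In every connected network with bidirectional links, comparable link rates and bounded interference, back-pressure attains $1-\epsilon$ of the capacity region with $N^{o(1)}$ queues per node and headers of $N^{o(1)}$ labels. The queues depend only on the topology, and the sources choose headers from the queue prices.

We also prove lower bounds for all traffic-independent queue structures in which forwarding decisions cannot influence where a label ends. In this class, the worst-case requirement on queues and labels is $\exp\big((1+o(1))\sqrt{\ln N\,\ln(1/\epsilon)}\big)$ when $1/\epsilon$ is superpolylogarithmic and subpolynomial in $N$. At $\epsilon=0$, some networks require either queues or headers nearly linear in $N$.

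## 1 Introduction

Lin and Shroff [1] showed that rate control and scheduling in a multihop wireless network can be coordinated through prices attached to queues. They gave two forms of this decomposition. The *node-centric* solution routes by back-pressure [2], and every node keeps one queue per destination. The *link-centric* solution has one price per link, but it works with complete routes, which must be written in the packets or installed in the nodes. In either form, the information in a node or in a packet can grow linearly with the network. This paper asks whether that cost is inherent in using the capacity of the network.

Several works reduce part of the cost. Shadow queues [3] leave one real queue per neighbor but retain counters for each flow or destination. Cluster-based back-pressure [4] keeps queues only for gateways and nearby nodes, which helps when there are few gateways. Universal max-weight [5] uses link prices and assigns each packet a complete route. Compact routing [6] and label-stack routing [7] have small tables, but their guarantees concern path length.

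The closest throughput guarantees come from graph algorithms. Compact oblivious routing [8, 9] has polylogarithmic tables per link and loses a polylogarithmic *factor* in throughput. Flow shortcuts [10, 11] route any multicommodity flow in few steps, with a congestion overhead. The shortcuts of [11] yield $(1+\epsilon)$-approximate flows for a given demand, but each shortcut is built for one vector of link prices. An online algorithm with fixed queues needs a single structure that is accurate for all prices.

We construct such a structure and show that it is essentially optimal. Let $K$ be the number of queues per node and $\beta$ the number of labels per header. We consider bidirectional networks whose interference parameter $\Delta$, defined in Section 2, is bounded.

- For every $k$, about $N^{1/(k+1)}$ queues per node and $(\mathrm{polylog}\,N/\epsilon)^k$ labels suffice to attain $1-\epsilon$ of the capacity region, for all sets of users. A dual algorithm on these queues approaches the corresponding utility and keeps the real backlogs bounded.
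- With at most $\epsilon^2N^{1/k}$ queues per node, some networks need $(\epsilon\,\mathrm{polylog}\,N)^{-k}$ labels. Up to polylogarithmic factors and the rounding of $k$, the two bounds say that
$$\log K\cdot\log\beta\;\approx\;\log N\cdot\log(1/\epsilon).$$
- At full capacity, some networks need $K=\Omega(N/\log N)$ or $\beta=\Omega(N/\log^3N)$. Thus the two solutions of [1] cannot be substantially combined without a loss.

The lower bounds apply to the *consistent* structures of Section 2.1, fixed before the traffic is known. These include the node-centric solution and source routing. The bounds do not apply to tables computed for a known demand.

The construction uses Räcke's hierarchical decomposition [12], the hypercube embedding of Räcke and Schmid [8], and two-phase randomized routing [13]. The recursion on large and small clusters follows Cohen [14] and [11]. The new step is to let back-pressure deliver data to *any* boundary node of a cluster, and then erase the effect of that choice by randomization, rarely enough to cost only $\epsilon$ on every link. Our main lower bound uses nested scales, as do the hopset bounds of [15], although the networks and the resulting tradeoff are different.

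Section 2 gives the model, and Section 3 the structure and the algorithm. Section 4 contains the converse. Section 5 treats three special cases, and Section 6 concludes.

## 2 The System Model

The network has $N$ nodes and a link set $\mathcal L$. We assume that $(i,j)\in\mathcal L$ whenever $(j,i)\in\mathcal L$, and that the resulting undirected graph is connected. The two directions may have different rates. As in [1], channels are static, time is slotted and data are fluid. Let $\mathcal R$ be the compact set of link rate vectors available in one slot. We write $\log$ for the logarithm to base 2.

Let $r_{\max}$ be the largest total rate that a node can receive. Let $r_0>0$ be the largest number such that some vector in $\mathrm{Co}(\mathcal R)$ gives every link at least $r_0$. The *interference parameter* is
$$\Delta=r_{\max}/r_0 .$$
Every node has degree at most $\Delta$. In the *node-exclusive model*, links have unit capacity and the active links must form a matching. There, edge coloring shows that $\Delta\le 2(D+1)$ if the maximum degree is $D$, and that $\Delta\le 2D$ if the graph is also bipartite.

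User $s$ sends from $f_s$ to $d_s$ at a rate $x_s\in[0,M_s]$. Its utility $U_s$ is concave, non-decreasing and continuous, with the value $-\infty$ allowed at $0$. The capacity region $\Lambda$ consists of the rate vectors that can be split over paths so that the link loads are dominated by a vector in $\mathrm{Co}(\mathcal R)$. Let $\vec x^*$ maximize $\sum_sU_s(x_s)$ subject to $\vec x\in\Lambda$ and $x_s\le M_s$.

### 2.1 Queue Structures

A *queue structure* places at most $K$ queues at each node. Each queue $z$ has a finite nonempty set of *actions*, of three possible kinds:

- *transmit* data over a link into a specified queue at the other end;
- *split* data in fixed proportions among queues at the same node;
- *release* data at the current node.

The structure is *consistent* if each queue $z$ has a probability distribution $\mu_z$ on the nodes, called its *exit distribution*, that every action of $z$ preserves:
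$$
\mu_z=\begin{cases}\mu_{z'}&\text{for a transmission into } z',\\ \sum_{z'}p_{z'}\mu_{z'}&\text{for a split with proportions } p_{z'},\\ \text{the point mass at } i&\text{for a release at node } i.\end{cases}\tag{1}
$$
Thus forwarding decisions may change the path that data take, but not the distribution of the point of release. This allows a node to treat a queue as one commodity with one price. All structures in this paper are consistent.

Some queues have a name, called a *label*. Labels are distinct within a node but may be reused at other nodes. A *header* is a sequence of labels. Data join the queue named by the first label at their source. Upon each release, they join the queue named by the next label at the current node. They leave the network when the last label ends.

For a header $H$ of user $s$, let $\nu_0$ be the point mass at $f_s$. Let $\nu_j$ be the average, with respect to $\nu_{j-1}$, of the exit distributions of the queues named by the $j$-th label. The header is *valid* if the $j$-th label exists throughout the support of $\nu_{j-1}$ for every $j$, and the last distribution is the point mass at $d_s$. For a queue $z$ at node $i$, let $A_z^{sH}$ be the sum of $\nu_{j-1}(i)$ over the positions $j$ at which $H$ names $z$. This is the amount that labels put into $z$ per unit of data sent with $H$.

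Given rates $y_a\ge0$ for the actions, let $O_z(\vec y)$ and $I_z(\vec y)$ be the total rates at which actions take data out of $z$ and put data into $z$. A vector $\vec x$ is *carried with $\beta$ labels* if there are action rates $\vec y$ and rates $x_{sH}\ge0$, on valid headers of at most $\beta$ labels, such that
$$
\sum_Hx_{sH}=x_s,\qquad O_z(\vec y)=I_z(\vec y)+\sum_{s,H}x_{sH}A_z^{sH}\quad\text{for all } s,z,\tag{2}
$$
and the link loads of $\vec y$ are dominated by a vector in $\mathrm{Co}(\mathcal R)$. A structure *achieves $1-\epsilon$ with $\beta$ labels* if it carries $(1-\epsilon)\vec x$ with $\beta$ labels for **every** set of users and **every** $\vec x\in\Lambda$.

The node-centric solution has a queue for each destination $d$, whose exit distribution is the point mass at $d$. It achieves full capacity with $K=N$ and $\beta=1$. Source routing has a label for each link, which transmits and then releases. It achieves full capacity with $K=O(\Delta)$ and $\beta<N$.

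## 3 The Solution

### 3.1 Zones

We would like one queue per node to serve all data headed for a large cluster. By itself this violates (1), because the point of arrival would depend on the forwarding decisions. We restore consistency by randomizing the position of the data after they arrive.

Let $X$ be a set of nodes with a nonempty subset $\partial X$ of *ports*. For $c\ge1$, call $X$ *$c$-linked* if there is a distribution on $X$ such that all ports can simultaneously send one unit of flow to that distribution, inside $X$, with at most $c$ units on each edge. The next lemma adapts the hypercube embedding of [8]. Appendix A contains the proof.

**Lemma 1** *If $X$ is $c$-linked, one can place $O(c\Delta\log N)$ queues at each node of $X$, each with a single action, so that the following hold.*

*a) Each port has an entrance queue, and all entrances have the same exit distribution.*

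*b) Each port has an address, consisting of at most $\log N+1$ labels, that takes data from this distribution to that port.*

*c) Suppose that data pass through an entrance and then follow an address, and that each entrance and each address is used at rate at most $\delta$. Then each link inside $X$ carries $O(c\delta\log N)$, and no other link is used.*

Let $C\supseteq X$ be a connected set of nodes. The *zone* $(C,X)$ has one queue, with label $X$, at every node of $C$. This queue may transmit to the corresponding queue at any neighbor in $C$. At a port of $X$, it may also pass data to the entrance. Part a) shows that the zone is consistent.

The label $X$, followed by the address of a port $v$, takes data from any node of $C$ to $v$. We call this a *jump*. A *segment* is either a jump or a single link label. Every segment leads from one definite node to another and has at most $\log N+2$ labels.

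### 3.2 The Queue Structure

We use the following theorem of Räcke [12], in the form stated in [8, Section 2.1].

> Every connected graph with unit edge capacities has a tree of clusters of height $O(\log N)$, in which the root is the whole node set, the leaves are singletons, and the children of a cluster partition it, with the following property. For a non-leaf cluster $X$ and $v\in X$, let $w_X(v)$ count the edges at $v$ that leave the child of $X$ containing $v$. Then the demands $w_X(u)w_X(v)/\sum_{v'}w_X(v')$, for all $u,v\in X$, can be routed simultaneously inside $X$ with congestion $O(\log^2N)$.

Such a tree, with polylogarithmic congestion, can be computed in polynomial time [16]. We may assume that every non-leaf cluster has at least two children.

Let the ports of $X$ be the nodes with $w_X(v)\ge1$, and let a singleton be its own port. Every cluster is then $O(\log^2N)$-linked. Every cluster is also connected, since each of its components contains a port and the flow joins all ports inside the cluster.

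Fix an integer $1\le k\le\log N$ and let $\kappa=N^{1/(k+1)}$. For $0\le i\le k$, the *level-$i$ cells* are the maximal clusters with at most $\kappa^{i+1}$ nodes. The cells of each level partition the network, and the only level-$k$ cell is the whole network. For $i\ge1$, the *hubs* of a level-$i$ cell $C$ are the clusters $X\subseteq C$ with more than $\kappa^i$ nodes. The hubs of a level-$0$ cell are its singletons.

Our structure consists of a label for every link, the queues of Lemma 1 for every hub, and the zone $(C,X)$ for every cell $C$ and each of its hubs $X$. It depends only on the graph and on $k$.

**Proposition 1** *In any network of Section 2, this structure has*
$$K=O\big(N^{1/(k+1)}\log^2N+\Delta\log^4N\big).$$
*For every $\epsilon\in(0,1)$, it achieves $1-\epsilon$ with headers of at most $3B^k$ segments, where $B=\lceil c_1\Delta\epsilon^{-1}\log^4N\rceil$ and $c_1\ge2$ is an absolute constant. Hence $\beta=O(B^k\log N)$.*

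**Proof:** Clusters at the same depth of the tree are disjoint, so a cell has $O(\kappa\log N)$ hubs. Each node lies in $k+1$ cells and $O(\log N)$ clusters. Together with Lemma 1, this gives the bound on $K$.

Let $\vec x\in\Lambda$, and route it on simple paths with loads dominated by $\vec r\in\mathrm{Co}(\mathcal R)$. By induction on $i$, we convert any path $P$ inside a level-$i$ cell $C$ into a random sequence of at most $n_i$ segments.

For $i=0$, use one jump whose hub is the last node of $P$, and let the data follow $P$ within that zone. Thus $n_0=1$.

For $i\ge1$, call a link of $P$ a *crossing* if it joins two different level-$(i-1)$ cells. There are two cases.

1. Suppose that $P$ has fewer than $B$ crossings. Use a link label for each crossing, and convert each of the at most $B$ remaining pieces recursively.

2. Otherwise, choose one of the last $B$ crossings uniformly at random, and let $v$ be its receiving node. Let $X$ be the parent of the level-$(i-1)$ cell containing $v$. That cell is a proper subset of $C$, so $X\subseteq C$. It is maximal, so $|X|>\kappa^i$. Thus $X$ is a hub of $C$, and the chosen crossing shows that $v$ is a port of $X$. Use the jump to $v$ through $X$: the data follow $P$ within the zone as far as $v$, take the entrance there, and return to $v$ by its address. The rest of $P$ has fewer than $B$ crossings and is treated as in case 1.

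We obtain $n_i\le B(1+n_{i-1})$, and therefore $n_k\le3B^k$. The average rates of headers and actions in this routing satisfy (2).

The data follow their original paths, apart from the round trips in case 2. Fix a hub $X$ and a port $v$. The cluster $X$ is a hub at only one level. A simple path enters $v$ at most once, and at that level the entering link is chosen with probability at most $1/B$. The total rate entering $v$ is at most $r_{\max}$, so Lemma 1c) applies with $\delta=r_{\max}/B$.

Each link lies inside $O(\log N)$ clusters. Its additional load is therefore $O(r_{\max}B^{-1}\log^4N)$, which is at most $\epsilon r_0$ if $c_1$ is large enough. After scaling all rates by $1-\epsilon$, the load of link $(i,j)$ is at most $(1-\epsilon)r_{ij}+\epsilon r_0$. By convexity, these loads are dominated by a vector in $\mathrm{Co}(\mathcal R)$. *Q.E.D.*

Let $\Gamma=\Delta\epsilon^{-1}\log N$ and suppose that $2\le\Gamma\le N$. The choice $k=\lceil\sqrt{\log N/\log\Gamma}\,\rceil$ gives
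$$\max(K,\beta)\le 2^{O(\sqrt{\log N\,\log\Gamma})}.$$
In particular, both quantities are $N^{o(1)}$ whenever $\Delta/\epsilon=N^{o(1)}$.

### 3.3 The Joint Rate Control and Scheduling Policy

The routing in the preceding proof only shows that suitable rates exist. A dual algorithm in the manner of [1] finds them without knowing the traffic.

Give each queue a price $q_z(t)$, with $q_z(t)=0$ for $t\le0$. The price of a header is $\sum_zA_z^{sH}q_z$. The *differential* of an action is the price of its queue minus the average price of the queues that receive the data. For a release, nothing is subtracted. Fix a stepsize $h>0$, an integer $\tau\ge0$ and a factor $\gamma\in(0,1]$.

**The Zone-Based Solution:**

- *Headers.* In slot $t$, user $s$ uses a header $H_s(t)$ that was cheapest, among its headers of at most $3B^k$ segments, at some time in $[t-\tau,t]$.

- *Rate control.* The rate $x_s(t)$ maximizes $U_s(x)-x\sum_zA_z^{sH_s(t)}q_z(t)$ over $[0,M_s]$.

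- *Scheduling.* Let $w_{ij}$ be the positive part of the largest differential of a transmission over $(i,j)$. Choose $\vec r\in\mathcal R$ for which $\sum w_{ij}r_{ij}$ is at least $\gamma$ times its maximum. If $w_{ij}>0$, give the rate $r_{ij}$ to a maximizing action. Give the rate $Y=\beta\sum_sM_s$ to each split or release with a positive differential. All other actions get rate zero.

- *Prices.* With $A_z(t)=\sum_sx_s(t)A_z^{sH_s(t)}$, set
$$q_z(t+1)=\big[q_z(t)+h\big(A_z(t)+I_z(\vec y(t))-O_z(\vec y(t))\big)\big]^+ .\tag{3}$$

The prices are counters, as in [3], and the real data move as follows. Queue $z$ removes up to $O_z(\vec y(t))$ units and divides them among its actions in proportion to $y_a(t)$. Following the idea of [5], it gives priority to data that have completed fewer labels. Data that are admitted or moved become available in the next slot. The network starts empty.

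**Proposition 2** *Run this algorithm on the structure of Proposition 1, with any fixed set of users. All prices and all real backlogs remain bounded, and*
$$\liminf_{T\to\infty}\sum_sU_s\Big(\frac1T\sum_{t<T}x_s(t)\Big)\ \ge\ \sum_sU_s\big(\gamma(1-\epsilon)x_s^*\big)-c_2h(1+\tau),$$
*where $c_2$ does not depend on $h$ or $\tau$.*

The proof is in Appendix B. The scheduling subproblem has the same form as in [1]. An exact scheduler has $\gamma=1$, and greedy matching in the node-exclusive model has $\gamma=1/2$.

The price of a jump is the price of one zone queue plus a term that depends only on the hub and the target port. Finding a cheapest header is therefore a hop-limited shortest path problem on a graph with $O(KN)$ arcs, which has one auxiliary vertex per hub. This search uses prices from the whole network. However, $\tau$ is arbitrary, so the search can run in the background for one source at a time. Section 5.2 shows that, for small $\epsilon$, it cannot be replaced by a short fixed list of headers.

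## 4 The Converse

**Proposition 3** *Let $N\ge2$ and $k\ge1$ be integers, and suppose that $N^{-1/(2k)}\le\epsilon\le1/(32k\log N)$. There is a node-exclusive network with at most $N$ nodes, maximum degree at most $4$ and $\Delta\le8$ with the following property. If a consistent structure with $K\le\epsilon^2N^{1/k}$ achieves $1-\epsilon$ with $\beta$ labels, then*
$$\beta\ \ge\ \tfrac12\,(32k\epsilon\log N)^{-k}.$$

The network is a long sequence of switching stages of $k$ types, which occur at geometrically decreasing frequencies. Single-hop users block one setting of each switch at random. The exit distribution of a queue is fixed in advance, so it rarely agrees with the open settings. A label that crosses a stage must therefore usually pass through a blocked switch of the same type, and there is little capacity for doing so. Appendix D gives the proof.

For example, fix $k$, let $K=N^a$ with $1/(k+1)<a<1/k$, and let $\epsilon\ge N^{-(1/k-a)/2}$. By Propositions 1 and 3, the worst-case header length over networks with $\Delta\le8$ is $\epsilon^{-k}$, up to polylogarithmic factors.

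We can also balance the two resources. Let $\Phi(N,\epsilon)$ be the least number such that every network of Section 2 with at most $N$ nodes and $\Delta\le8$ has a consistent structure achieving $1-\epsilon$ with $K,\beta\le\Phi(N,\epsilon)$.

**Proposition 4** *If $\ln(1/\epsilon)/\ln\ln N\to\infty$ and $\ln(1/\epsilon)/\ln N\to0$ as $N\to\infty$, then*
$$\Phi(N,\epsilon)=\exp\Big((1+o(1))\sqrt{\ln N\,\ln(1/\epsilon)}\Big).$$

**Proof:** Take $k=\lfloor\sqrt{\ln N/\ln(1/\epsilon)}\rfloor$, which tends to infinity. Proposition 1 gives
$$\ln K\le\frac{\ln N}{k+1}+O(\ln\ln N),\qquad \ln\beta\le k\big(\ln(1/\epsilon)+O(\ln\ln N)\big).$$
For large $N$, Proposition 3 applies and forces
$$\ln K>\frac{\ln N}{k}-2\ln(1/\epsilon)\qquad\text{or}\qquad\ln\beta\ge k\big(\ln(1/\epsilon)-O(\ln\ln N)\big).$$
All four right-hand sides equal $(1+o(1))\sqrt{\ln N\ln(1/\epsilon)}$. *Q.E.D.*

## 5 Special Cases

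### 5.1 Full Capacity

When no capacity may be lost, the worst case leaves essentially nothing between per-destination queues and source routing.

**Proposition 5** *For infinitely many $N$, there is an $N$-node node-exclusive network with maximum degree $4$ and $\Delta\le8$ in which every consistent structure that achieves full capacity has*
$$K=\Omega(N/\log N)\qquad\text{or}\qquad\beta=\Omega(N/\log^3N).$$

See Appendix E for the proof.

### 5.2 Fixed Lists of Headers

The route-dependent formulation of [1] starts from a list of routes for each user. Suppose, similarly, that each source-destination pair must take its headers from a list that is fixed before the traffic is known and contains at most $\theta$ labels in total. This includes headers that depend only on the destination.

**Proposition 6** *For infinitely many $N$, there is an $N$-node node-exclusive network with maximum degree $4$ in which a consistent structure with fixed lists can achieve $1-\epsilon$, for $\epsilon\le1/(24\log N)$, only if $K+\theta=\Omega(N/\log N)$.*

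The proof is at the end of Appendix D.

### 5.3 Grid Networks

Regular geometry permits much smaller structures than the worst case does.

**Proposition 7** *Let the graph be a $2^m\times2^m$ grid, with $N=4^m$. For every $\epsilon\in(0,1)$, a consistent structure achieves $1-\epsilon$ with $K=O(\Delta^2\epsilon^{-2}\log^5N)$ and $\beta=O(\log^2N)$.*

**Proof:** The level-$j$ hubs are the dyadic squares of side $2^j$, for $0\le j<m$. Their ports are their boundary nodes. Let a port on a vertical side reach a uniformly random node of the square by moving first along its row, and let the other ports move first along their columns. No edge then carries more than 4 units, so each square is 4-linked.

Let $B=\lceil c_1\Delta\epsilon^{-1}\log^2N\rceil$. Give each level-$j$ square a zone consisting of the nodes within $\ell_\infty$-distance $2^{j+1}B$ of it. A node lies in $O(B^2)$ zones per level. Together with Lemma 1, this gives the bound on $K$.

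Convert a path by taking $j=m-1,\dots,0$ in turn. Before step $j$, the remaining path will have fewer than $B$ links between different squares of side $2^{j+1}$. It therefore lies in the zone of every level-$j$ square that it meets. If $j\ge1$ and it has at least $B$ links between different level-$j$ squares, choose one of the last $B$ uniformly. Jump to its receiving node, through the level-$j$ square containing that node. This maintains the condition. For $j=0$, jump to the destination.

There are at most $m$ jumps. As in Proposition 1, the additional load per link is $O(r_{\max}B^{-1}\log^2N)\le\epsilon r_0$. *Q.E.D.*

## 6 Conclusion

For consistent structures that must attain full capacity, the choice in [1] between many queues and long routes is unavoidable in the worst case. In bidirectional networks with bounded $\Delta$, any fixed loss of capacity makes both subpolynomial, while the decomposition into rate control and scheduling is preserved.

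Two questions remain open. First, our main lower bound requires $\epsilon$ to be at most inverse-logarithmic, so polylogarithmic structures are not excluded for constant $\epsilon$. Second, Proposition 2 shows only that backlogs are bounded. We do not know whether so few queues are compatible with near-optimal delay.

## Appendix

### A Proof of Lemma 1

Let $2^m\le|\partial X|<2^{m+1}$. Identify $2^m$ of the ports with the cube $\{0,1\}^m$, and match each remaining port to a different cube node.

We need a path for every cube edge and every matched pair. For each such pair of ports, independently, draw a node from the common distribution. Draw a flow path from each port to that node, join the two paths, and erase loops. A port belongs to at most $m+1$ pairs, so an edge lies on at most $c(m+1)$ paths in expectation. By the Chernoff and union bounds, some outcome puts $O(c\log N)$ paths on every edge. Fix this outcome. A *tunnel* is a chain of queues along one of these paths, each of which transmits to the next.

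*Entrances.* Each cube node $v$ has queues $(v,1),\dots,(v,m+1)$. For $j\le m$, the queue $(v,j)$ splits equally between $(v,j+1)$ and a tunnel ending in $(v\oplus e_j,j+1)$. The queue $(v,m+1)$ releases. The exit distribution of $(v,j)$ is uniform on the cube nodes that share their first $j-1$ bits with $v$. The entrance of a cube node $v$ is $(v,1)$, and the entrance of a port matched to $v$ is a tunnel ending in $(v,1)$. This proves a).

*Addresses.* For each $j$, there are two labels at every cube node, which set bit $j$ to $0$ and to $1$, respectively. They release at once if the bit is already correct, and after a tunnel otherwise. One further label leads through a tunnel from a cube node to its matched port. This proves b). Each path supports at most four tunnels, which gives the number of queues.

*Loads.* Each queue $(v,1)$ receives rate at most $2\delta$. Each subsequent step averages two such rates, so the same bound holds for every $(v,j)$.

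Each cube node $u$ is the target of rate at most $2\delta$, including the data for its matched port. After $j$ address labels, these data are uniform on the $2^{m-j}$ nodes that share their first $j$ bits with $u$. A given node receives data for $2^{m-j}$ targets, so its rate is again at most $2\delta$. Every tunnel therefore carries at most $2\delta$, which proves c). *Q.E.D.*

### B Proof of Proposition 2

Write $U(\vec x)=\sum_sU_s(x_s)$ and $g_z(t)=O_z(\vec y(t))-I_z(\vec y(t))-A_z(t)$. The vector $\vec g(t)$ is bounded independently of $h$ and $\tau$. Prices thus change by $O(h)$ per slot, and each header in use is within $O(h\tau)$ of the cheapest.

Consider any comparison point with user rates $\hat x_s\le M_s$ on the permitted headers, split and release rates at most $Y$, and link loads dominated by a vector in $\gamma\,\mathrm{Co}(\mathcal R)$. Define $\hat g$ for this point in the same way as $\vec g(t)$.

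The sum $\sum_zq_z(O_z-I_z)$ equals the sum of the action rates weighted by their differentials. The choices of the algorithm therefore give
$$U(\vec x(t))+\vec q(t)\cdot\vec g(t)\ \ge\ U(\hat x)+\vec q(t)\cdot\hat g-O(h\tau).$$
Squaring (3), we obtain
$$\frac{\|\vec q(t+1)\|^2-\|\vec q(t)\|^2}{2h}\ \le\ U(\vec x(t))-U(\hat x)-\vec q(t)\cdot\hat g+c_2h(1+\tau).\tag{4}$$

*Utility.* Take the routing of Proposition 1, scaled to $\hat x=\gamma(1-\epsilon)\vec x^*$. It uses each action at most once per label, so it respects the bound $Y$. It has $\hat g=0$. Summing (4) over $t$ and using concavity gives the claimed inequality.

*Prices.* From every queue, suitable actions release all data in finitely many steps. Take half of the preceding comparison point, and add action rates that would drain an input $\sigma$ from every queue. For small $\sigma>0$, this is again a comparison point. It has finite utility and $\hat g_z=\sigma$ for all $z$. By (4), $\|\vec q\|$ decreases whenever it is large. Its increments are bounded, so it is bounded.

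*Real backlogs.* Let $Q_z^j(t)$ be the backlog at $z$ of data that are on one of their first $j$ labels. Let $Q^j=\sum_zQ_z^j$, with $Q^0=0$. Let $a_z^j(t)$ be the amount of such data put into $z$ by a label in slot $t$. The priority rule gives
$$Q_z^j(t+1)\le[Q_z^j(t)-O_z(\vec y(t))]^++I_z(\vec y(t))+a_z^j(t).\tag{5}$$

For $t_1<t_2$, we claim that
$$\sum_{t_1\le t<t_2}a_z^j(t)\ \le\ \sum_{t_1\le t<t_2}A_z(t)+jQ^{j-1}(t_1).\tag{6}$$
Consider a batch of data that starts a label. By (1), the amount already released at a node $v$, plus the remaining amounts weighted by $\mu_z(v)$, is constant. By induction along the header, a unit of admitted data therefore never contributes more than $A_z^{sH}$. This accounts for the data admitted during the interval. Earlier data can contribute only if they are on one of their first $j-1$ labels at time $t_1$, and they contribute at most $j$ times. This proves (6).

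Given $t_2\ge1$, let $t_1<t_2$ be the last slot with $Q_z^j(t_1)\le O_z(\vec y(t_1))$. Slot $0$ has this property. By (3), $q_z(t_2)/h\ge-\sum_{t_1\le t<t_2}g_z(t)$. Summing (5) and applying (6) now gives
$$Q_z^j(t_2)\le q_z(t_2)/h+O_z(\vec y(t_1))+jQ^{j-1}(t_1).$$
Induction on $j\le\beta$ completes the proof. *Q.E.D.*

### C A Tagged Packet

Take a solution of (2) and a subset of the users with total rate $\rho>0$. Draw a user $s$ from this subset and a header $H$ with probability $x_{sH}/\rho$. Send a packet with this header. In queue $z$, it takes action $a$ with probability $y_a/O_z(\vec y)$, and it treats the proportions of a split as probabilities. The part of its journey governed by one label is called a *leg*.

**Lemma 2** *The packet takes action $a$ at most $y_a/\rho$ times in expectation. Whenever it is in queue $z$, the end of its current leg has conditional distribution $\mu_z$. In particular, its $j$-th leg ends with distribution $\nu_j$, and it reaches $d_s$.*

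**Proof:** Let $P$ be the substochastic transition matrix within a leg, and let $A_z=\sum_{s,H}x_{sH}A_z^{sH}$. Equation (2) reads $O=A+OP$, so $O\ge\sum_{n\ge0}AP^n$. Hence a leg that starts in a queue with $A_z>0$ ends almost surely.

By (1), the exit distribution of the current queue is a bounded martingale during a leg. This proves the second claim for such legs. Induction along the header extends it to all legs and identifies the distributions $\nu_j$. The expected number of legs starting in $z$ is then at most $A_z/\rho$, and the inequality above gives the first claim. *Q.E.D.*

All our lower-bound networks are obtained from a base graph of maximum degree at most 4. We subdivide each edge by a *gate* node and attach a leaf to each gate. The result is bipartite, so $\Delta\le8$ in the node-exclusive model. To *block* a gate, we add a user of rate 1 from the gate to its leaf. If a fraction $1-\epsilon$ of that rate is carried, the other links at the gate have total load at most $\epsilon$.

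### D Proofs of Propositions 3 and 6

**The network.** Fix integers $\ell\ge2$ and $b\ge1$, and let $w=2^b$. A *lane* is a vector of $k$ words of $b$ bits each, indexed by $j=0,\dots,k-1$.

There are $\ell^k-1$ *stages*. Stage $\sigma$ has *type* $j$ if $\ell^j$ is the largest power of $\ell$ dividing $\sigma$. At most $\ell^{k-j}$ stages have type $j$. A stage of type $j$ consists of $b$ *steps*, one for each bit of word $j$. Number all steps consecutively by $p=1,\dots,T$, where $T=b(\ell^k-1)$, and let $e_p$ be the unit vector of the bit belonging to step $p$.

The base graph has a node $(p,u)$ for each layer $0\le p\le T$ and each lane $u$. The node $(p-1,u)$ is joined to $(p,u)$ and to $(p,u\oplus e_p)$. With gates and leaves, the network is connected and has $(5T+1)w^k\le5b\ell^kw^k$ nodes. Nodes of layer $p$ have *position* $p$. Gates and leaves of step $p$ have position $p-\frac12$.

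**The users.** Fix the structure, and then draw independent uniform bits $\xi_1,\dots,\xi_T$. In step $p$, leave the edges from $(p-1,u)$ to $(p,u\oplus\xi_pe_p)$ open and block the other gates. The open edges form $w^k$ disjoint paths from layer $0$ to layer $T$. Put a *through user* of rate $1/2$ between the ends of each path. Two alternating matchings serve all users, so this rate vector is in $\Lambda$.

For each $\xi$, take a solution of (2) that carries $1-\epsilon$ times this vector, and tag a packet of the through users. Their total rate is $\rho\ge w^k/4$. Expectations below include the choice of $\xi$.

Define the *color* of $(p,u)$ to be $u\oplus\bigoplus_{p'\le p}\xi_{p'}e_{p'}$. A gate and its leaf have the color of the earlier end of their edge. Word $j$ of the color changes only on the links between a blocked gate of type $j$ and the later end of its edge. Call a leg *$j$-clean* if it uses none of these links. There are at most $b\ell^{k-j}w^k$ such gates, so Lemma 2 gives
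$$E[\text{number of legs that are not } j\text{-clean}]\ \le\ 4\epsilon b\,\ell^{k-j}.\tag{7}$$

**Clean legs rarely cross a stage.** A leg *covers* stage $\sigma$ if it starts at a position at most $(\sigma-1)b$ and ends at a position at least $\sigma b$.

Let $\sigma$ have type $j$, and let $v$ be a node of layer $(\sigma-1)b$. Let $F_v$ be the set of nodes with position at least $\sigma b$ whose color agrees with that of $v$ in word $j$. The $b$ random bits of stage $\sigma$ make the difference of these two words uniform. Any fixed node thus belongs to $F_v$ with probability at most $1/w$. Since exit distributions do not depend on $\xi$,
$$E\Big[\max_{z\text{ at }v}\mu_z(F_v)\Big]\le K/w .$$

A $j$-clean leg that covers $\sigma$ is transmitted from some such node $v$ and then ends in $F_v$. For every $\xi$, the packet is transmitted from $v$ at most $1/\rho$ times in expectation. After a transmission from queue $z$, the leg ends in $F_v$ with probability $\mu_z(F_v)$. Summing over the $w^k$ nodes of the layer gives
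$$E[\text{number of } j\text{-clean legs covering }\sigma]\ \le\ 4K/w.\tag{8}$$

**Counting labels.** Let $L_j$ be the number of legs that cover at least one stage of type $j$. By (7) and (8),
$$E[L_j]\le4(\epsilon b+K/w)\,\ell^{k-j}.$$

The stages covered by a leg are consecutive. If their largest type is $j$, there are fewer than $\ell^{j+1}$ of them. The packet travels from position $0$ to position $T$, so a stage that no leg covers has the end of a leg strictly inside it. There are at most $\beta-1$ such stages. Hence $\ell^k\le\beta+\sum_jL_j\ell^{j+1}$. Taking expectations,
$$\beta\ \ge\ \ell^k\big(1-4k\ell(\epsilon b+K/w)\big).\tag{9}$$

**Proof of Proposition 3:** Let $\ell=\lfloor1/(16k\epsilon\log N)\rfloor$. Then $\ell\ge2$ and $\ell\ge1/(32k\epsilon\log N)$. Since $160k\ell^2\epsilon^2\log N\le1$, we have
$$\frac{N^{1/k}}{10\ell\log N}\ \ge\ 16k\ell\,\epsilon^2N^{1/k}\ \ge\ 32 .$$
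Let $w$ be the largest power of two not exceeding $N^{1/k}/(5\ell\log N)$. Then $1\le b\le\log N$, the network has at most $N$ nodes, and $w\ge16k\ell K$. Both $4k\ell\epsilon b$ and $4k\ell K/w$ are at most $1/4$, so (9) gives $\beta\ge\ell^k/2$. *Q.E.D.*

**Proof of Proposition 6:** Take $k=1$ and $\ell=4$, so that there are three stages and $N=(15b+1)w$. The packet changes color with probability at most $12\epsilon b\le1/2$. By (8), a clean leg covers stage 2 with probability at most $4K/w$. If neither event occurs, some leg ends strictly inside stage 2, at a node with the color of the source.

Condition on the source and the destination. This fixes only the sum modulo 2 of the three random words, so the color of any fixed node inside stage 2 remains uniform. The list for this pair contains at most $\theta$ labels, and each has a release distribution $\nu_j$ that does not depend on $\xi$. The last event therefore has probability at most $\theta/w$. It follows that $4K+\theta\ge w/2$. *Q.E.D.*

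### E Proof of Proposition 5

**The network.** Let $w=2^b$, with $b$ large. Take one stage of the preceding base graph, with layers $0,\dots,b$ and lanes $\{0,1\}^b$. Add a return edge from $(b,u)$ to $(0,u)$ for every lane $u$. With gates and leaves, $N=(5b+3)w$. We assume that $K\le w/1024$ and prove the bound on $\beta$.

Order the nodes arbitrarily. The *target* of a queue is the first node in the support of its exit distribution. Let $R(v)$ be the set of lanes $u$ such that some queue at $(0,u)$ has target $v$. Call $v$ *heavy* if $|R(v)|>w/8$. Since $\sum_v|R(v)|\le Kw$, at most $8K$ nodes are heavy.

**A long path.** Mark every heavy layer node, and mark one end of the edge of every heavy gate. For any lanes $u$ and $u'$, there is a unique path from $(0,u)$ to $(b,u')$ through successive layers. Call it a *pass* if $u$ and $u'$ differ in their first bit. Call $u'$ *free* if at most $w/8$ of the passes into $(b,u')$ contain a marked node.

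Each layer node lies on at most $w$ passes. Hence, while at most $w/64$ nodes are marked, at most $w/8$ lanes fail to be free.

Let $n=\lfloor w/(128(b+1))\rfloor$, and let $u_0$ be a free lane. For $i=1,\dots,n$, choose $u_i$ uniformly among the free lanes that have an unmarked pass into $(b,u_{i-1})$. Then mark the layer nodes of that pass. At most $8K+n(b+1)\le w/64$ nodes are ever marked.

The lane $u_i$ remains free after its own pass is marked. Indeed, in every layer, the first bit of that pass differs from the first bit of every pass into $(b,u_i)$. At each step there are thus at least $w/2-w/8-w/8=w/4$ choices.

The chosen passes are disjoint. Joined by return edges, they form a simple path $P$ from $(0,u_n)$ to $(b,u_0)$ that contains no heavy node.

If $v$ is not heavy, each $u_i$ lies in $R(v)$ with conditional probability at most $1/2$. Let $m=2\lceil\log N\rceil$. Since $nN2^{-m}<1$, we can fix an outcome in which no non-heavy $v$ has $m$ consecutive lanes of $u_1,\dots,u_n$ in $R(v)$.

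**The users.** Put one user of rate $1/2$ between the ends of $P$, and block every gate outside $P$. This rate vector is in $\Lambda$. If it is carried, each forward link of $P$ has load at least $1/2$, so every interior node of $P$ is saturated. A tagged packet of this user therefore follows $P$ exactly.

By Lemma 2, with positive probability every leg ends at the target of its first queue. Consider such a leg, and let $v$ be its end. Almost surely, each queue that it visits has $v$ in the support of its exit distribution. By (1), that support is contained in the support for the first queue. All these queues therefore have target $v$.

The node $v$ lies on $P$, so it is not heavy. The leg thus visits fewer than $m$ of the nodes $(0,u_i)$. All $n$ of these nodes must be visited, so $\beta\ge n/m=\Omega(N/\log^3N)$. *Q.E.D.*

## References

[1] X. Lin and N. B. Shroff, "Joint Rate Control and Scheduling in Multihop Wireless Networks," in *Proceedings of the IEEE Conference on Decision and Control*, 2004.

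[2] L. Tassiulas and A. Ephremides, "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Transactions on Automatic Control*, vol. 37, no. 12, pp. 1936–1948, 1992.

[3] L. Bui, R. Srikant, and A. Stolyar, "Novel Architectures and Algorithms for Delay Reduction in Back-pressure Scheduling and Routing," in *Proceedings of IEEE INFOCOM*, 2009, arXiv:0901.1312.

[4] L. Ying, R. Srikant, and D. Towsley, "Cluster-Based Back-Pressure Routing Algorithm," in *Proceedings of IEEE INFOCOM*, 2008.

[5] A. Sinha and E. Modiano, "Optimal Control for Generalized Network-Flow Problems," *IEEE/ACM Transactions on Networking*, vol. 26, no. 1, 2018.

[6] M. Thorup and U. Zwick, "Compact Routing Schemes," in *Proceedings of ACM SPAA*, 2001.

[7] A. Gupta, A. Kumar, and R. Rastogi, "Traveling with a Pez Dispenser (or, Routing Issues in MPLS)," in *Proceedings of IEEE FOCS*, 2001.

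[8] H. Räcke and S. Schmid, "Compact Oblivious Routing," in *Proceedings of the European Symposium on Algorithms*, 2019, arXiv:1812.09887.

[9] P. Czerner and H. Räcke, "Compact Oblivious Routing in Weighted Graphs," in *Proceedings of the European Symposium on Algorithms*, 2020, arXiv:2007.02427.

[10] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak, "Low-Step Multi-Commodity Flow Emulators," in *Proceedings of ACM STOC*, 2024, arXiv:2406.14384.

[11] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang, "Parallel $(1+\epsilon)$-Approximate Multi-Commodity Mincost Flow in Almost Optimal Depth and Work," arXiv:2510.20456, 2025.

[12] H. Räcke, "Minimizing Congestion in General Networks," in *Proceedings of IEEE FOCS*, 2002.

[13] L. G. Valiant and G. J. Brebner, "Universal Schemes for Parallel Communication," in *Proceedings of ACM STOC*, 1981.

[14] E. Cohen, "Polylog-Time and Near-Linear Work Approximation Scheme for Undirected Shortest Paths," *Journal of the ACM*, vol. 47, no. 1, 2000.

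[15] A. Abboud, G. Bodwin, and S. Pettie, "A Hierarchy of Lower Bounds for Sublinear Additive Spanners," in *Proceedings of ACM-SIAM SODA*, 2017, arXiv:1607.07497.

[16] M. Bienkowski, M. Korzeniowski, and H. Räcke, "A Practical Algorithm for Constructing Oblivious Routing Schemes," in *Proceedings of ACM SPAA*, 2003.
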